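# Tight Dynamic Regret Bounds for Smoothly Drifting Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Saha and Gupta proposed $(KV)^{1/3}T^{2/3}$ as the optimal dynamic regret of $K$-armed dueling bandits whose preferences have total variation $V$. We determine how far this rate improves when the preferences drift smoothly. For every Hölder exponent $\beta>1$, with unit speed and unit Hölder constant, the minimax regret is

$$\tilde\Theta\Big(\min\Big\{K^{1/3}T^{2/3},\;K^{\frac{2\beta}{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}}\Big\}\Big).$$

The exponent of $K$ in the second term is twice that of multi-armed bandits. A learner can ignore smoothness and pay for $K$ arms, or use it and pay for $K^2$ pairs, and no algorithm does better than both. When the preferences move along a straight line, the rate is $\tilde\Theta(\min\{K^{1/3}T^{2/3},K\sqrt T\})$ even if the velocity is known, whereas multi-armed bandits admit $\tilde O(\sqrt{KT})$. Our bounds are also tight in the speed and the Hölder constant. The lower bound rests on an explicit straight line of preference matrices whose equilibrium counts like a digital clock. We also show that a $\sqrt K$ gap persists under quadratic drift with a Condorcet winner in every round.

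## 1 Introduction

In dueling bandits, a learner repeatedly picks two of $K$ arms and sees which one wins a noisy comparison. Saha and Gupta [1] studied this problem with time-varying preferences and a time-varying benchmark. Their rates, $\sqrt{SKT}$ for $S$ switches and $(KV)^{1/3}T^{2/3}$ for variation $V$, are those of multi-armed bandits (MAB) [2, 3]. A preference matrix has order $K^2$ unknown entries, yet the learner pays only for $K$.

Their lower bounds use matrices that jump between phases. Preferences often change gradually, and in MAB this helps: if the mean rewards are linear in time, the dynamic regret is $\tilde O(\sqrt{KT})$, as in a stationary problem.

**Q.1:** *By how much does the rate $(KV)^{1/3}T^{2/3}$ improve when preferences drift smoothly?*

One can fit a smooth curve to each entry of the matrix. This improves the exponent of $T$ but pays for all pairs. The sparring algorithms of [1] avoid that cost, which suggests a second question.

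**Q.2:** *Can a learner exploit smoothness and still pay only for $K$ arms?*

We answer Q.1 up to logarithmic factors, and Q.2 in the negative.

**Problem definition (informal).** The preference matrix follows a path with speed at most $V$ and $\beta$-Hölder constant at most $\lambda$. As in [1], the preferences may contain cycles, and regret is measured against an arbitrary sequence of arms.

**Contributions.**

- Our main result is a lower bound for every $\beta>1$ that is tight in $K,T,V$ and $\lambda$ (Thm. 5.3, Cor. 5.4). For $V=\lambda=1$, smoothness gives no improvement until $T$ reaches order $K^{(4\beta-1)/(\beta-1)}$. For straight lines the threshold is $K^4$.
- Its main ingredient is a line of games on $O(d^2b^2)$ arms that passes through $b^d$ equilibria. For fixed $d$, each has a margin proportional to the time it lasts (Lem. 5.1).
- We prove the matching upper bounds by adapting known algorithms (Thms. 3.1 and 4.1).
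- With a Condorcet winner in every round, ties allowed, quadratic drift has minimax regret $\tilde\Theta(K\sqrt T)$ for $T\ge K^6$ (Thm. 6.1).

The table shows three cases with $V=1$, omitting logarithms.

| Drift | MAB (upper bound) | Dueling bandits (tight) |
|---|---|---|
| Bounded variation | $K^{1/3}T^{2/3}$ | $K^{1/3}T^{2/3}$ |
| Bounded second derivative | $K^{2/5}T^{3/5}$ | $\min\{K^{1/3}T^{2/3},K^{4/5}T^{3/5}\}$ (new) |
| Straight line | $\sqrt{KT}$ | $\min\{K^{1/3}T^{2/3},K\sqrt T\}$ (new) |

### 1.1 Related Works

Later work on non-stationary dueling bandits treats unknown amounts of change, significant shifts and Borda regret [4, 5, 6]. It does not use higher-order smoothness. For MAB, Jia et al. [7] showed that twice differentiable rewards allow regret of order $T^{3/5}$. Suk [8] obtained the rate $\lambda^{1/(2\beta+1)}K^{\beta/(2\beta+1)}T^{(\beta+1)/(2\beta+1)}$ for Hölder gap functions. These MAB bounds are the strongest earlier lower bounds we know for smooth drift.

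Dudík et al. [9] introduced the von Neumann winner for cyclic preferences, and Saha and Krishnamurthy [10] introduced best-response regret. Improving on Hait et al. [11], Zhang [12] showed that a stationary game can be played with duality gap $\tilde O(\sqrt{K/t})$ in every round $t$. So cycles alone do not cause the cost we find. Saha and Gaillard [13] proved a lower bound that sums over all pairs when an adversary controls which arms are available. In our setting every arm is always available.

Our clock is in the spirit of the exponentially long solution paths of parametric linear programs [14] and of the Lasso [15]. Long exact paths are not enough for a regret bound, because the learner only needs approximate solutions. For the Lasso, $O(1/\sqrt\epsilon)$ pieces suffice at accuracy $\epsilon$ [15]. We need order $1/\epsilon$ phases with margin $\epsilon$.

## 2 Problem Formulation

**Notations.** Let $[n]=\{1,\dots,n\}$ and $\operatorname{sgn}(0)=0$. For arms $j\ne y$, let $B_{j,y}=e_je_y^\top-e_ye_j^\top$, and set $B_{0,y}=0$. The symbols $O,\Omega,\lesssim,\asymp$ hide constants that depend only on $\beta$. A tilde also hides logarithms.

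**Setting.** Preference matrices $P_1,\dots,P_T$ are fixed in advance. We use the skew-symmetric matrices $A_t(i,j)=2P_t(i,j)-1\in[-1,1]$. In round $t$ the learner picks $(a_t,a_t')\in[K]^2$ and observes $o_t\in\{\pm1\}$ with mean $A_t(a_t,a'_t)$. A *von Neumann winner* of $A_t$ is a distribution $\pi$ with $\pi^\top A_t\ge0$. One exists by the minimax theorem.

**Measures of Non-Stationarity.**

1. *Continuous variation* [1]: $V_T=\sum_{t\ge2}\max_{i,j}|P_t(i,j)-P_{t-1}(i,j)|$.
2. *Smooth drift.* Let $\beta>1$ and $q=\lceil\beta\rceil-1$. The class $\Sigma(\beta,\lambda,V)$ contains the sequences $A_t=A(t/T)$ for which every entry $f:[0,1]\to[-1,1]$ of $A(\cdot)$ satisfies
$$|f'(\tau)|\le V,\qquad |f^{(q)}(\tau)-f^{(q)}(\tau')|\le\lambda|\tau-\tau'|^{\beta-q}.$$

Sequences in this class have $V_T\le V$. Straight lines form $\Sigma(2,0,V)$, and quadratic paths form $\Sigma(3,0,V)$. By the Landau–Kolmogorov inequality, the Hölder condition already forces $|f'|\lesssim\max\{1,\lambda^{1/\beta}\}$. We therefore take $V\le\max\{1,\lambda^{1/\beta}\}$.

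**Objective.** For a benchmark $j^T=(j_1,\dots,j_T)$, the dynamic regret of [1] equals

$$\mathrm{DR}_T(j^T)=\frac14\sum_{t=1}^T\big(A_t(j_t,a_t)+A_t(j_t,a_t')\big).$$

Let $x_t$ be the average of the conditional laws of $a_t$ and $a_t'$ given the past. The best-response regret [10] is $\mathrm{BR}_T=\frac12\sum_t\max_j(A_tx_t)_j$. Every fixed benchmark satisfies $\mathbb E\,\mathrm{DR}_T(j^T)\le\mathbb E\,\mathrm{BR}_T$. We prove upper bounds for $\mathrm{BR}_T$ and lower bounds for a benchmark fixed before play, so our rates hold for both notions.

## 3 AVG-DB and Regret under Continuous Variation

### 3.1 Algorithm

Our first algorithm ignores smoothness. It plays a weighted average of the iterates of a multiplicative-weights learner. The adaptive averaging weights and the correction $u_t$ are ideas of Zhang [12], who builds on [16]. We give a version without phases and analyze it under drift.

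**Algorithm 1 (AVG-DB).** Every $L$ rounds, reset $W_t(j)=1$ and $Z_t(j)=1/K$ for all $j$. In round $t$:

1. Set $z_t=\sum_jZ_t(j)$, $x_t=Z_t/z_t$ and $p_t=W_t/\sum_jW_t(j)$.
2. Set $\eta_t=\big(10z_t^2\sum_jp_t(j)/Z_t(j)\big)^{-1}$ and $u_t(j)=\eta_tp_t(j)/Z_t(j)$.
3. Draw $a_t,a_t'$ independently from $x_t$, observe $o_t$, and set
$$\hat\ell_t(j)=\mathbf 1[a_t=j]\,\frac{(1-o_t)\,\eta_t\,p_t(a_t')}{x_t(j)\,x_t(a_t')}.$$
4. Update $W_{t+1}(j)=W_t(j)/(1+\hat\ell_t(j)+u_t(j))$ and $Z_{t+1}=Z_t+\eta_tp_t$.

### 3.2 Analysis

**Theorem 3.1.** *Suppose $V_T\le V\le T$, and set $L=\min\{T,\lceil K^{1/3}(T/V)^{2/3}\rceil\}$, with $L=T$ if $V=0$. Then AVG-DB satisfies*

$$\mathbb E\,\mathrm{BR}_T=O\Big(\big(\sqrt{KT}+(KV)^{1/3}T^{2/3}\big)\log^{3/2}(KT)\Big).$$

The proof is in Appendix A.

**Remark 3.2.** Theorem 4.4 of [1] states the rate $(KV)^{1/3}T^{2/3}$ for arbitrary benchmarks, but we cannot rely on it. Its proof bounds the advantage of a varying benchmark over a fixed arm, on an interval, by a multiple of the variation on that interval. This step fails for stationary rock–paper–scissors when the opposing arm cycles. Theorem 3.1 establishes the rate with a different algorithm.

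## 4 POLY-CCE and Regret under Smooth Drift

### 4.1 Algorithm

Our second algorithm fits a local polynomial to each pair. It chooses duels by the optimistic equilibrium rule of [10, 17], with confidence widths enlarged for misspecification as in [18].

**Algorithm 2 (POLY-CCE).** Split $(0,1]$ into $H=\max\{1,\lceil(\lambda^2T/K^2)^{1/(2\beta+1)}\rceil\}$ equal blocks. Let $\zeta=\lambda H^{-\beta}$, and let $c=c(\beta)$ be a large constant. In round $t$:

1. Let $v\in(0,1]$ be the relative position of $t/T$ in its block, and set $\phi_t=(1,v,\dots,v^q)$.
2. For $i\ne j$, consider the $m$ earlier rounds $s$ of this block in which $i$ and $j$ dueled. Let $\tilde o_s=1$ if $i$ won and $\tilde o_s=-1$ otherwise. With $\Lambda=I+\sum_s\phi_s\phi_s^\top$, set
$$\hat A_t(i,j)=\phi_t^\top\Lambda^{-1}\sum_s\phi_s\tilde o_s,\qquad \omega_t(i,j)=\zeta+\big(c\sqrt{\log(KT)}+\zeta\sqrt m\big)\|\phi_t\|_{\Lambda^{-1}}.$$
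Both matrices have zero diagonal.
3. Draw $(a_t,a_t')$ from a symmetric distribution $\pi_t$ on $[K]^2$ whose marginal $x_t$ satisfies
$$\max_j\big((\hat A_t+\omega_t)x_t\big)_j\le\sum_{i,j}\pi_t(i,j)\,\omega_t(i,j).$$

Step 3 is a linear program. To see that it is feasible, take a symmetric Nash equilibrium $x$ of the symmetric game with payoff matrix $\hat A_t+\omega_t$. Since $x^\top\hat A_tx=0$, the product $x\otimes x$ is a solution.

### 4.2 Analysis

**Theorem 4.1.** *On $\Sigma(\beta,\lambda,V)$, POLY-CCE satisfies*

$$\mathbb E\,\mathrm{BR}_T=O\Big(\big(K\sqrt T+\lambda^{\frac1{2\beta+1}}K^{\frac{2\beta}{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}}\big)\log(KT)\Big).$$

The proof is in Appendix B.

**Remark 4.2.** In a MAB with Hölder mean rewards, one can run the same regression for each arm and pull the arm with the largest upper confidence bound. The regret is at most twice the sum of the widths of the pulled arms. Appendix B then gives the bound above with $K^2$ replaced by $K$, which yields the last two MAB entries of the table.

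## 5 Lower Bound

The usual construction hides a good arm in each of $S$ phases and forces regret $\sqrt{SKT}$ [1, 3]. Under smoothness, a hidden advantage can only be switched on and off over a long window, which seems to limit $S$.

We let order $K$ phases share one window, and hide their advantages in different columns of the matrix. A known drift makes these columns relevant one after another. This drift must revisit the same columns in every window while staying straight across many windows. Condorcet winners cannot do this, because along a line each arm is a winner on only one interval of time. We use mixed equilibria instead.

### 5.1 A Clock on a Straight Line

Fix $d\ge2$ and integers $1\le b_1,\dots,b_d\le b$, and let $N=\prod_kb_k$. A *reading* is a string $s=(s_1,\dots,s_d)$ of integers with $0\le s_k<b_k$. Define

$$w_0=1,\quad w_k=\frac{w_{k-1}}{8b_k},\quad \theta_k(s)=\sum_{l\le k}w_ls_l,\quad I_k(s)=\Big[\theta_k(s),\,\theta_k(s)+\frac{w_k}8\Big].$$

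Then $I_d(s)\subseteq\dots\subseteq I_0(s)=[0,1/8]$. If two readings differ among their first $k$ digits, their values of $\theta_k$ differ by at least $w_k$.

The clock has two kinds of arms.

- A *hand* $h_k(i)$, for $0\le i<b_k$, asserts that digit $k$ equals $i$.
- A *link* $g_{lk}(j,i)$, for $l<k$, $0\le j<b_l$ and $0\le i<b_k$, asserts that digits $l$ and $k$ equal $j$ and $i$.

With $D=d(d+1)/2$, there are at most $Db^2$ clock arms. Let $X_s$ be the set of the $D$ arms that agree with $s$. Set

$$\sigma=\frac{8^{-d}w_d}{4d}=\frac{64^{-d}}{4dN}.$$

Define the skew-symmetric matrix $C_\theta$ by

$$\begin{aligned}
C_\theta\big(h_k(u),h_k(i)\big)&=8^{-k}\operatorname{sgn}(u-i)\,\big(2\theta-w_k(u+i)\big),\\
C_\theta\big(h_k(u),g_{lk}(j,i)\big)&=-2\cdot8^{-k}w_l\,j\operatorname{sgn}(u-i)+\sigma\mathbf 1[u\ne i],\\
C_\theta\big(h_l(v),g_{lk}(j,i)\big)&=2\cdot8^{-k}w_l\,|v-j|,\\
C_\theta\big(g_{lk}(v,u),g_{lk}(j,i)\big)&=8^{-k}w_l\,(v+j)\operatorname{sgn}(u-i).
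\end{aligned}$$

Entries not fixed by these rules and skew-symmetry are zero. The matrix is affine in $\theta$. For $|\theta|\le1/2$, its entries and their slopes lie in $[-1,1]$.

The first rule is a median-voter game, in which the hand closer to $\theta$ wins. The second subtracts the coarser digits from $\theta$, so each hand starts over when a coarser digit advances. The last two make incorrect links lose.

**Lemma 5.1 (Clock).** *For every reading $s$, every $\theta\in I_d(s)$ and every clock arm $z$,*

$$\sum_{z'\in X_s}C_\theta(z',z)\;\ge\;\sigma\,\mathbf 1[z\text{ is a link outside }X_s].$$

Thus the uniform distribution on $X_s$ is a von Neumann winner throughout $I_d(s)$. For fixed $d$, the margin $\sigma$ and the length of $I_d(s)$ are both of order $1/N$.

Call the links $g_{d-1,d}(\cdot,\cdot)$ *incumbents*, and let $Y$ be their set. The correct incumbent $y_s=g_{d-1,d}(s_{d-1},s_d)$ cycles through $Y$ as the clock runs. Now add a set $\mathcal J$ of *challengers*. They tie with one another, and for $j\in\mathcal J$ and a clock arm $z$ we set

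$$C_\theta(j,z)=\gamma-\sigma\mathbf 1[z\in Y],\qquad\gamma=\frac{\sigma}{2D}.$$

The next lemma says that a challenger with an advantage over the current incumbent must be played.

**Lemma 5.2.** *Let $\theta\in I_d(s)$ and $G=C_\theta+\sigma\sum_{y\in Y}B_{J(y),y}$, where $J(y)\in\mathcal J\cup\{0\}$. If $J:=J(y_s)\ne0$, then every arm $z$ satisfies*

$$\sum_{z'\in X_s\cup\{J\}}G(z',z)\;\ge\;\gamma\big(1-(D+1)\mathbf 1[z=J]\big).$$

### 5.2 The Hard Instances

Let $d\ge3$. Fix a $C^\infty$ function $\psi:\mathbb R\to[0,1]$ that is supported in $(-1/2,1/2)$ and equals $1$ on $[0,1/8]$.

1. Run the clock $M$ times. Run $r\in[M]$ uses the local time $\theta^r(\tau)=M\tau-r+1/2$.
2. A *phase* $\nu=(r,s)$ is the set of times with $\theta^r(\tau)\in I_d(s)$. There are $n=MN$ phases.
3. Independently for each phase, let $J_\nu=0$ with probability $1/2$. Otherwise draw $J_\nu$ uniformly from $\mathcal J$.
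4. For an amplitude $\alpha>0$, set

$$A(\tau)=\alpha\sum_{r=1}^M\psi\big(\theta^r(\tau)\big)\,C_{\theta^r(\tau)}+\alpha\sigma\sum_{\nu=(r,s)}\psi\Big(\frac{\theta^r(\tau)-\theta_{d-2}(s)}{w_{d-2}}\Big)B_{J_\nu,y_s}.\tag{1}$$

If $M=1$, replace the first $\psi$ by $1$. If in addition $N=|Y|$, replace the second $\psi$ by $1$ too.

**Theorem 5.3 (Dynamic Regret Lower Bound for Smooth Drift).** *For every $\beta>1$ there are $c_\beta,K_\beta>0$ such that the following holds. Let $\lambda\ge0$, $0\le V\le\max\{1,\lambda^{1/\beta}\}$, $K\ge K_\beta$ and $T\ge K\max\{1,V\}$. Define*

$$R=\sqrt{KT}+\min\Big\{(KV)^{1/3}T^{2/3},\;K\sqrt T+\lambda^{\frac1{2\beta+1}}K^{\frac{2\beta}{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}}\Big\}.$$

*For every algorithm there are an instance in $\Sigma(\beta,\lambda,V)$ and a fixed benchmark $j^T$ with*

$$\mathbb E\,\mathrm{DR}_T(j^T)\ge c_\beta R.$$

*If $\lambda=0$, the instance is a straight line whose velocity may be revealed to the algorithm.*

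Appendix C proves both lemmas and the theorem. Running whichever of the two algorithms has the better guarantee gives the following.

**Corollary 5.4 (Minimax Rate).** *Under the same conditions, the minimax values of $\max_{j^T}\mathbb E\,\mathrm{DR}_T(j^T)$ and of $\mathbb E\,\mathrm{BR}_T$ over $\Sigma(\beta,\lambda,V)$ are $\Omega(R)$ and $O(R\log^{3/2}T)$.*

## 6 Dynamic Regret with Condorcet Winners

The clock uses cyclic preferences, but a gap to MAB also appears when a winner always exists. As in [6], call $j_t^*$ a Condorcet winner if $A_t(j_t^*,i)\ge0$ for all $i$.

**Theorem 6.1.** *Let $T\ge K\ge2$. For every algorithm there is a quadratic path in $\Sigma(3,0,1)$, with a Condorcet winner $j_t^*$ in every round, such that*

$$\mathbb E\,\mathrm{DR}_T(j_1^*,\dots,j_T^*)=\Omega\big(\min\{K^{2/5}T^{3/5},\,K\sqrt T\}\big).$$

For $T\ge K^6$ this matches Theorem 4.1, while MAB with quadratic drift has regret $\tilde O(\sqrt{KT})$ by Remark 4.2. The proof is in Appendix D.

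## 7 Discussions

Dueling bandits and MAB have the same minimax rates under a known budget of switches or of variation. We showed that this agreement fails for every smoothness exponent $\beta>1$. The best one can do, up to logarithms, is either to ignore smoothness or to estimate every pair separately.

**Future Works.** Our constants are not optimized, and they deteriorate as $\beta\downarrow1$ because the clock needs more digits. Our algorithms know $\beta,\lambda$ and $V$, and we have not addressed adaptation to these parameters. With Condorcet winners, we leave open the rates for straight lines and for general Hölder paths.

## References

1. A. Saha, S. Gupta. Optimal and efficient dynamic regret algorithms for non-stationary dueling bandits. arXiv:2111.03917.
2. P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
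3. O. Besbes, Y. Gur, A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. NeurIPS 2014.
4. T. Kleine Buening, A. Saha. ANACONDA: An improved dynamic regret algorithm for adaptive non-stationary dueling bandits. arXiv:2210.14322.
5. J. Suk, A. Agarwal. When can we track significant preference shifts in dueling bandits? NeurIPS 2023.
6. J. Suk, A. Agarwal. Non-stationary dueling bandits under a weighted Borda criterion. arXiv:2403.12950.
7. S. Jia, Q. Xie, N. Kallus, P. Frazier. Smooth non-stationary bandits. arXiv:2301.12366.
8. J. Suk. Adaptive smooth non-stationary bandits. arXiv:2407.08654.
9. M. Dudík, K. Hofmann, R. Schapire, A. Slivkins, M. Zoghi. Contextual dueling bandits. COLT 2015.
10. A. Saha, A. Krishnamurthy. Efficient and optimal algorithms for contextual dueling bandits under realizability. arXiv:2111.12306.
11. S. Hait, P. Li, H. Luo, M. Zhang. Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions. arXiv:2605.09363.
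12. Y. Zhang. Minimax last-iterate convergence in matrix games with observed actions. arXiv:2609.34656.
13. A. Saha, P. Gaillard. Dueling bandits with adversarial sleeping. NeurIPS 2021.
14. K. Murty. Computational complexity of parametric linear programming. *Math. Programming*, 1980.
15. J. Mairal, B. Yu. Complexity analysis of the Lasso regularization path. ICML 2012.
16. Y. Cai, H. Luo, C.-Y. Wei, W. Zheng. From average-iterate to last-iterate convergence in games: A reduction and its applications. 2025.
17. Q. Xie, Y. Chen, Z. Wang, Z. Yang. Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. COLT 2020.
18. T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML 2020.
19. Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS 2011.

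---

# Supplementary Material

## A Missing Details from the Analysis of AVG-DB (Section 3)

**Proof of Theorem 3.1.** Consider one block between resets, and number its rounds from $1$. Write $\mathbb E_t$ for expectation given the past.

*Deterministic bounds.* By construction, $\sum_ju_t(j)=1/(10z_t^2)\le1/10$. Hence $\eta_t=\sum_jZ_t(j)u_t(j)\le1$ and $z_t\le t$. Since $Z_{t+1}(j)=Z_t(j)(1+u_t(j))$ and $u\le2\log(1+u)$ on $[0,1]$,

$$\sum_tu_t(j)\le2\log(K(L+1)),\qquad\sum_tz_t^{-2}\le20K\log(K(L+1)).\tag{2}$$

The second bound is the first summed over $j$.

*Two supermartingales.* We have $\mathbb E_t\hat\ell_t(j)=\eta_t(1-(A_tp_t)_j)$ and

$$\sum_jp_t(j)\,\mathbb E_t\hat\ell_t(j)^2\le4\eta_t^2\sum_j\frac{p_t(j)}{x_t(j)}\sum_i\frac{p_t(i)^2}{x_t(i)}=\frac25\langle p_t,u_t\rangle.$$

Use $1/(1+v)\le1-v+v^2$ for $v\ge0$, together with $(\hat\ell+u)^2\le2\hat\ell^2+2u^2$ and $p_t^\top A_tp_t=0$. This gives

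$$\mathbb E_t\frac{\sum_jW_{t+1}(j)}{\sum_jW_t(j)}\le1-\eta_t-\Big(1-\frac45-\frac15\Big)\langle p_t,u_t\rangle\le e^{-\eta_t}.$$

Also, $\mathbb E_t[W_t(j)/W_{t+1}(j)]\le\exp(\eta_t-\eta_t(A_tp_t)_j+u_t(j))$. Therefore

$$\Phi_t=\frac{e^{\sum_{s<t}\eta_s}}K\sum_jW_t(j),\qquad\Psi_t(j)=\frac{\exp\sum_{s<t}\big(\eta_s(A_sp_s)_j-\eta_s-u_s(j)\big)}{W_t(j)}$$

are nonnegative supermartingales starting at $1$. By Ville's inequality, with probability at least $1-1/T$ all $K+1$ of them stay below $(K+1)T$. On this event, for all $t$ and $j$,

$$\sum_{s<t}\eta_s(A_sp_s)_j\le\log\big(K\Phi_t\Psi_t(j)\big)+\sum_{s<t}u_s(j)=O(\log(KT)).$$

*Regret.* Let $V'$ be the variation within the block, so that the entries of $A_t-A_s$ are at most $2V'$ in absolute value. Since $z_tx_t=Z_1+\sum_{s<t}\eta_sp_s$,

$$\max_j(A_tx_t)_j\le\frac{O(\log(KT))}{z_t}+2V'.$$

By (2) and Cauchy–Schwarz, the block has expected regret $O(\sqrt{KL}\log^{3/2}(KT)+LV')$. Summing over blocks gives $O(T\sqrt{K/L}\log^{3/2}(KT)+LV)$. Substituting $L$ completes the proof. ∎

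## B Missing Details from the Analysis of POLY-CCE (Section 4)

We use the following inequality [19, Theorem 1]. Let $\phi_s$ be predictable vectors, let $\xi_s$ be conditionally 1-sub-Gaussian, and let $\Lambda_t=I+\sum_{s\le t}\phi_s\phi_s^\top$. With probability at least $1-\delta$, for all $t$,

$$\Big\|\sum_{s\le t}\phi_s\xi_s\Big\|^2_{\Lambda_t^{-1}}\le\log\det\Lambda_t+2\log(1/\delta).\tag{3}$$

**Proof of Theorem 4.1.** By the choice of $H$, it suffices to prove the bound $O((K\sqrt{HT}+\zeta T)\log(KT))$. This is trivial if $\zeta>1$, so assume $\zeta\le1$.

Fix a block and a pair $i\ne j$. By Taylor's theorem, $A_t(i,j)=\langle\phi_t,\vartheta\rangle+\Delta_t$ on the block, with $|\Delta_t|\le\zeta$. The Taylor polynomial is bounded by $2$ on the whole block, so $\|\vartheta\|=O(1)$.

Let $\xi_s=\tilde o_s-A_s(i,j)$. By Cauchy–Schwarz, $\sum_s|\phi_t^\top\Lambda^{-1}\phi_s|\le\sqrt m\,\|\phi_t\|_{\Lambda^{-1}}$. Hence

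$$|\hat A_t(i,j)-A_t(i,j)|\le\zeta+\Big(\|\vartheta\|+\Big\|\sum_s\phi_s\xi_s\Big\|_{\Lambda^{-1}}+\zeta\sqrt m\Big)\|\phi_t\|_{\Lambda^{-1}}.$$

We have $\log\det\Lambda\le(q+1)\log(1+T)$. Apply (3) with $\delta=(KT)^{-2}$ to every pair and every nonempty block. With probability at least $1-1/T$, we get $A_t\le\hat A_t+\omega_t$ entrywise for all $t$. Step 3 of the algorithm then yields

$$\mathbb E\,\mathrm{BR}_T\le1+\mathbb E\sum_t\omega_t(a_t,a_t').$$

Each duel of a pair multiplies its $\det\Lambda$ by $1+\|\phi_t\|_{\Lambda^{-1}}^2$, and $\|\phi_t\|^2_{\Lambda^{-1}}\le q+1$. These squared norms therefore sum to $O(\log(KT))$ over the duels of one pair in one block. If there are $m$ such duels, their widths sum to $O((\sqrt m+\zeta m)\log(KT))$.

There are at most $K^2H$ combinations of a pair and a block, and their counts sum to at most $T$. Cauchy–Schwarz completes the proof. ∎

## C Missing Details from the Lower Bound (Section 5)

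### C.1 Proof of Lemma 5.1

Write $\Gamma(z)=\sum_{z'\in X_s}C_\theta(z',z)$.

*Hands.* Let $z=h_k(i)$ and $\delta=s_k-i$. The following arms of $X_s$ contribute.

- The hand $h_k(s_k)$ contributes $8^{-k}\operatorname{sgn}(\delta)(2\theta-w_k(s_k+i))$.
- Each link $g_{lk}(s_l,s_k)$ with $l<k$ contributes $-2\cdot8^{-k}w_ls_l\operatorname{sgn}(\delta)-\sigma\mathbf 1[\delta\ne0]$.
- Each link $g_{kk'}(s_k,s_{k'})$ with $k'>k$ contributes $-2\cdot8^{-k'}w_k|\delta|$.

Adding them gives

$$\Gamma(z)=8^{-k}w_k|\delta|+2\cdot8^{-k}\big(\theta-\theta_k(s)\big)\operatorname{sgn}(\delta)-(k-1)\sigma\mathbf 1[\delta\ne0]-2w_k|\delta|\sum_{k'>k}8^{-k'}.$$

Here $0\le\theta-\theta_k(s)\le w_k/8$, $(k-1)\sigma\le8^{-k}w_k/4$, and $\sum_{k'>k}8^{-k'}\le8^{-k}/7$. Since $\delta$ is an integer,

$$\Gamma(z)\ge8^{-k}w_k|\delta|\Big(1-\frac14-\frac14-\frac27\Big)\ge0.$$

*Links.* Let $z=g_{lk}(j,i)$. Only $h_k(s_k)$, $h_l(s_l)$ and $g_{lk}(s_l,s_k)$ contribute, and

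$$\begin{aligned}\Gamma(z)&=8^{-k}w_l\big((s_l-j)\operatorname{sgn}(s_k-i)+2|s_l-j|\big)+\sigma\mathbf 1[s_k\ne i]\\&\ge8^{-k}w_l|s_l-j|+\sigma\mathbf 1[s_k\ne i].\end{aligned}$$

As $8^{-k}w_l\ge\sigma$, the claim follows. ∎

### C.2 Proof of Lemma 5.2

If $z$ is a clock arm, the sum equals $\Gamma(z)+G(J,z)$. We apply Lemma 5.1 in three cases.

- If $z\notin Y$, then $G(J,z)=\gamma$ and $\Gamma(z)\ge0$.
- If $z\in Y\setminus\{y_s\}$, then $G(J,z)\ge\gamma-\sigma$ and $\Gamma(z)\ge\sigma$.
- If $z=y_s$, then $G(J,z)=\gamma$ and $\Gamma(z)\ge0$.

In each case the sum is at least $\gamma$.

If $z$ is a challenger, then $G(J,z)=0$. Since $X_s\cap Y=\{y_s\}$, the sum equals $-D\gamma+\sigma-\sigma\mathbf 1[z=J]$. This is $D\gamma$ for $z\ne J$ and $-D\gamma$ for $z=J$. ∎

### C.3 The Challengers Stay Hidden

The next lemma is the change-of-measure argument of [2], averaged over phases. It allows the learner to explore any pair at any time for free.

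**Lemma C.1.** *Let $|\mathcal J|\ge K/2$. For $\nu\in[n]$, fix an arm $y_\nu\notin\mathcal J$ and a set of rounds $\mathcal W_\nu$, such that the sets $\{y_\nu\}\times\mathcal W_\nu$ are pairwise disjoint. Draw the $J_\nu$ as in Section 5.2. Let*

$$A_t=A_t^0+\sum_\nu\eta_{\nu,t}B_{J_\nu,y_\nu},$$

*where $A_t^0$ and $\eta_{\nu,t}$ are deterministic and $0\le\eta_{\nu,t}\le\eta\mathbf 1[t\in\mathcal W_\nu]$. Suppose all entries of $A_t$ always lie in $[-1/2,1/2]$. Let $\mathbb P_{\nu,j}$ be the law of the history given $J_\nu=j$. Then, for every algorithm,*

$$\frac1{n|\mathcal J|}\sum_\nu\sum_{j\in\mathcal J}\mathrm{TV}(\mathbb P_{\nu,0},\mathbb P_{\nu,j})\le2\eta\sqrt{\frac T{nK}}.$$

**Proof.** Let $Q_{\nu,j}$ count the duels between $j$ and $y_\nu$ during $\mathcal W_\nu$. By disjointness, $\sum_{\nu,j}Q_{\nu,j}\le T$.

Two $\pm1$ variables with means $\mu,\mu'\in[-1/2,1/2]$ have KL divergence at most $\frac43(\mu-\mu')^2$. Condition on all $J_{\nu'}$ with $\nu'\ne\nu$, apply the chain rule, and average using convexity. This gives

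$$\mathrm{KL}(\mathbb P_{\nu,0},\mathbb P_{\nu,j})\le\tfrac43\eta^2\,\mathbb E[Q_{\nu,j}\mid J_\nu=0]\le\tfrac83\eta^2\,\mathbb E\,Q_{\nu,j},$$

where the last step uses $\Pr(J_\nu=0)=1/2$. The average divergence is thus at most $16\eta^2T/(3nK)$. Pinsker's and Jensen's inequalities finish the proof. ∎

### C.4 Proof of Theorem 5.3

Throughout, $K_\beta$ is sufficiently large and $\kappa>0$ is sufficiently small. Both depend only on $\beta$.

**Step 1: Parameters.** Let

$$d=\Big\lceil\frac{2\beta}{\beta-1}\Big\rceil\ge3,\qquad b=\Big\lfloor\frac{\sqrt K}{d+1}\Big\rfloor.$$

Then $b\ge2$ and $b^2\asymp K$. The clock uses at most $Db^2\le K/2$ arms, and all other arms are challengers. Define the target number of phases and the target gap by

$$S=\max\Big\{1,\ \min\Big\{\Big(\frac{V^2T}K\Big)^{1/3},\ b^2\max\Big\{1,\Big(\frac{\lambda^2T}{K^2}\Big)^{\frac1{2\beta+1}}\Big\}\Big\}\Big\},\qquad\epsilon=\sqrt{\frac{KS}T}.$$

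Then $\epsilon T=\sqrt{SKT}\asymp R$. We need three facts.

- **(F1)** $\max\{1,V\}\le S\le T/K$. The upper bound follows from $T\ge K\max\{1,V\}$. If $V>1$, then $\lambda\ge V^\beta$. The two terms of the minimum are then at least $V$ and $b^2VK^{-1/(2\beta+1)}\ge V$, respectively.
- **(F2)** If $S>1$, then $\epsilon S\le V$, because $\epsilon^2S^2=KS^3/T\le V^2$.
- **(F3)** If $S>b^2$, then $\epsilon(S/b^2)^\beta\le\lambda$. Indeed, its square is $(Kb^2/T)(S/b^2)^{2\beta+1}\le\lambda^2b^2/K$.

Let $M=\max\{\lfloor V\rfloor,\lceil S/b^d\rceil\}$. Then $M\ge V/2$, and $1\le S/M\le b^d$ by (F1). For $k=d,d-1,\dots,1$ in turn, set

$$b_k=\min\Big\{b,\Big\lfloor\frac{S/M}{b_{k+1}\cdots b_d}\Big\rfloor\Big\}.$$

Once some $b_k$ is smaller than $b$, all the coarser ones equal $1$. Consequently,

$$S/2\le n=MN\le S,\qquad\text{and either } N=|Y| \text{ or } |Y|=b^2<N.\tag{4}$$

Finally, set $\alpha=\kappa\epsilon N$. Then $\alpha\sigma\asymp\alpha\gamma\asymp\kappa\epsilon$, and $\alpha\sigma\le\kappa\epsilon$.

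**Step 2: The path (1) lies in $\Sigma(\beta,\lambda,V)$ and has entries in $[-1/2,1/2]$.** If $n=1$, every digit takes one value. The path is then constant, with entries $O(\kappa)$ because $\epsilon\le1$.

Suppose $n\ge2$. By (F2),

$$\epsilon N\le\epsilon S/M\le V/M\le2,\tag{5}$$

so the entries are again $O(\kappa)$.

Call the two sums in (1) the *clock term* and the *hidden term*. The *window* of a phase is the set of times at which its coefficient in the hidden term is nonzero. It depends only on $(r,s_1,\dots,s_{d-2})$. Distinct windows are disjoint, by the spacing of $\theta_{d-2}$ and because each window lies inside its run.

If the derivatives of $F$ up to order $q+1$ are $O(1)$, then $\tau\mapsto F(a\tau)$ has speed $O(a)$ and Hölder constant $O(a^\beta)$. Each entry of the clock term is $\alpha$ times such a function, with $a=M$. Each entry of the hidden term is $\alpha\sigma$ times such a function, with $a=M/w_{d-2}=8^{d-2}n/|Y|$. Both terms therefore have speed $O(\kappa\epsilon n)=O(\kappa V)$, by (F2).

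*Hölder constant of the clock term.* If $M=1$, the term is affine and the constant is zero. If $M\ge2$, the constant is $O(\kappa\epsilon NM^\beta)$, and we claim that

$$\epsilon NM^\beta\lesssim\lambda.\tag{6}$$

If $M=\lfloor V\rfloor$, then $M^\beta\le\lambda$, and (6) follows from (5). Otherwise $M=\lceil S/b^d\rceil\ge2$, so $S>b^d$ and $N\ge S/(2M)\ge b^d/4$. Since $d(\beta-1)\ge2\beta$, fact (F3) gives

$$\epsilon NM^\beta\le\epsilon S^\beta N^{1-\beta}\lesssim\epsilon S^\beta b^{-d(\beta-1)}\le\epsilon(S/b^2)^\beta\le\lambda.$$

This is the step that needs a clock with many digits.

*Hölder constant of the hidden term.* It is $O(\kappa\epsilon(n/|Y|)^\beta)$. There are three cases.

- If $N>|Y|$, then $|Y|=b^2<S$ by (4). The constant is $O(\kappa\lambda)$ by (F3).
- If $N=|Y|$ and $M\ge2$, the constant is $O(\kappa\epsilon M^\beta)=O(\kappa\lambda)$ by (6).
- If $N=|Y|$ and $M=1$, the hidden term does not depend on time.

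For small $\kappa$, all constraints hold for every value of $(J_\nu)$.

If $\lambda=0$, then $V\le1$ and $S\le b^2$, so we are in the last case. The path is then a straight line whose velocity does not depend on $(J_\nu)$.

**Step 3: The learner rarely plays the hidden challenger.** A phase has length $w_d/(8M)=8^{-d-1}/n$. It therefore contains at least $\ell=\lfloor8^{-d-1}T/n\rfloor$ rounds, and we mark $\ell$ of them. Since $T/n\ge K$, we have $n\ell\gtrsim T$.

Let $F_{\nu,j}\in[0,1]$ be the fraction of the $2\ell$ pulls in the marked rounds of phase $\nu$ that go to arm $j$. Phases with the same window have different incumbents. Lemma C.1 thus applies, with the windows as the sets $\mathcal W_\nu$ and with $\eta=\kappa\epsilon$. Using $\sum_jF_{\nu,j}\le1$ and (4),

$$\frac1{n|\mathcal J|}\sum_\nu\sum_{j\in\mathcal J}\mathbb E[F_{\nu,j}\mid J_\nu=j]\le\frac1{|\mathcal J|}+2\kappa\sqrt{\frac Sn}\le\frac2K+3\kappa\le\frac1{2(D+1)}.\tag{7}$$

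**Step 4: The benchmark.** Given $(J_\nu)$, draw $j^T$ independently of the interaction, as follows.

- In a marked round of a phase $\nu=(r,s)$ with $J_\nu\ne0$, draw $j_t$ uniformly from $X_s\cup\{J_\nu\}$.
- In every other round, draw $j_t$ from a von Neumann winner of $A_t$.

Rounds of the second kind have nonnegative expected regret.

In a round of the first kind, $\theta^r(t/T)\in I_d(s)\subseteq I_{d-2}(s)\subseteq[0,1/8]$. The cutoffs of the current run and window equal $1$, and all others vanish. Hence $A_t=\alpha G$ for a matrix $G$ as in Lemma 5.2, with $J(y_s)=J_\nu$. That lemma and (7) give

$$\begin{aligned}\mathbb E\,\mathrm{DR}_T(j^T)&\ge\sum_\nu\sum_{j\in\mathcal J}\frac1{2|\mathcal J|}\cdot\frac{2\ell}4\cdot\frac{\alpha\gamma}{D+1}\Big(1-(D+1)\,\mathbb E[F_{\nu,j}\mid J_\nu=j]\Big)\\&\ge\frac{n\ell\,\alpha\gamma}{8(D+1)}\;\gtrsim\;\epsilon T\;\asymp\;R.\end{aligned}$$

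The instance and the benchmark were both drawn before play. Some fixed realization of them therefore has at least this expected regret. ∎

## D Missing Details for Condorcet Winners (Section 6)

**Proof of Theorem 6.1.** Let

$$n=\big\lfloor\min\{K/2,(T/K)^{1/5}\}\big\rfloor,\qquad\epsilon=\tfrac16\sqrt{nK/T},$$

so that $\epsilon n^2\le1/6$. Arms $1,\dots,n$ are incumbents, and the rest form $\mathcal J$. Give incumbent $y$ the utility $u_y(\tau)=\epsilon(n\tau-y+1)(y-n\tau)$, and give each challenger utility $0$. Draw $J_1,\dots,J_n$ as in Section 5.2, and set

$$A(\tau)(i,i')=u_i(\tau)-u_{i'}(\tau)+\frac\epsilon2\sum_{y=1}^nB_{J_y,y}(i,i').$$

We have $|u_y|\le\epsilon n^2$ and $|u_y'|\le2\epsilon n^2$. The path is therefore quadratic, has speed at most $1$, and has entries in $[-1/2,1/2]$.

Suppose $n\tau\in(y-1,y]$. Then $0\le u_y\le\epsilon/4$, and every other utility is at most $0$.

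- If $J_y=0$, then $y$ is a Condorcet winner. On the middle half of the interval, it beats every other arm by at least $3\epsilon/16$.
- If $J_y\ne0$, then $J_y$ is a Condorcet winner, and it beats $y$ by at least $\epsilon/4$.

Regret against these winners is nonnegative in every round. Mark $\ell=\lfloor T/(2n)\rfloor\ge T/(4n)$ rounds in the middle half of each interval. Let $F_y$ be the fraction of the pulls in the marked rounds of interval $y$ that go to arm $y$. The expected regret in these rounds is at least

$$\frac{3\epsilon\ell}{64}\Big(\mathbb E[1-F_y\mid J_y=0]+\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\mathbb E[F_y\mid J_y=j]\Big)\ge\frac{3\epsilon\ell}{64}\Big(1-\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\mathrm{TV}(\mathbb P_{y,0},\mathbb P_{y,j})\Big).$$

Apply Lemma C.1 with $\mathcal W_y=[T]$ and $\eta=\epsilon/2$. The total variation distances average to at most $1/6$. Summing over $y$, the expected regret is

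$$\Omega(\epsilon T)=\Omega(\sqrt{nKT})=\Omega\big(\min\{K\sqrt T,\,K^{2/5}T^{3/5}\}\big).$$

Some realization of $(J_y)$ attains this bound. ∎
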